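\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry,parskip}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bR}{\mathbf R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\fR}{\mathfrak R}
\newcommand{\fM}{\mathfrak M}
\newcommand{\sH}{\mathscr H}
\newcommand{\one}{\mathbf 1}
\newcommand{\n}{\mathbf n}
\newcommand{\eps}{\varepsilon}
\newcommand{\fhat}{\widehat f}
\newcommand{\om}{\overline\omega_Q}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\lev}{lev}

\title{Covering Any Frontier: Pareto Covering Numbers\\ and Minimax Transfer without Regularity}
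\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benchmark evaluations help a learner on a new task when the target risk is monotone in the benchmark risks. Wegel, Di Gennaro, So and Yang measured this benefit by the Pareto covering number, and computed its limit for smooth fronts whose normals are uniformly positive. We prove that their limit formula holds for \emph{every} Pareto front, and we find the corresponding limit for Lipschitz fronts of lower dimension. We then settle their question of whether the covering number governs the minimax risk of each fixed front. With $K$ benchmarks it does so up to a factor of order $\log\log K$, and this order is exact: on some fronts, an estimator that merges several candidate models beats the covering bound by that factor. For a fixed front of dimension $D$ and a linear modulus of monotonicity, the minimax risk is asymptotic to $\frac12\sqrt{D\log(n)/n}$.
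\end{abstract}

\section{Introduction}

A practitioner choosing among pretrained models typically has many public scores and few labels for the task at hand. Wegel, Di Gennaro, So and Yang \cite{WDSY} connect the two through \emph{weak monotonicity}: a model that is no worse on any of $K$ benchmarks is no worse on the target. It then suffices to search over a set of models that dominates all others up to an error $t$. The least size $N(t)$ of such a set is the \emph{Pareto covering number}.

Their main theorem \cite[Theorem 1]{WDSY} expresses $\lim_{t\to0}t^{K-1}N(t)$ as an integral over the Pareto front. It assumes that the front is a compact smooth hypersurface and that every coordinate of its normal is bounded away from zero. This excludes fronts with kinks, and fronts of dimension below $K-1$, which arise when there are many benchmarks and few parameters. It also excludes the two squared losses $x^2$ and $(1-x)^2$ on $[0,1]$, because the normal degenerates at the endpoints.

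The covering number matters because it bounds the excess risk from $n$ target samples \cite[Theorem 2]{WDSY}. The accompanying lower bound, however, is proved on specially constructed fronts, and the hardness of a given front is left open. This leads to our question:
\begin{quote}
\centering\emph{For an arbitrary Pareto front, how does the covering number grow, and does it determine the difficulty of learning?}
\end{quote}

In the existing literature, both parts are well studied for \emph{symmetric} distances. Covering asymptotics go back to Kolmogorov and Tikhomirov \cite{KT}. Anderson, Reznikov, Vlasiuk and White \cite{ARVW} extended them to rectifiable sets for a fixed norm, together with the limiting distribution of optimal covers; see \cite{CS} for packings. Those results do not apply here, since Pareto balls are asymmetric, change shape along the front, and need not have diameter $O(t)$. In multi-objective optimization, the order of growth of approximate Pareto sets is studied in \cite{PY,BF}. On the statistical side, our problem is an asymmetric version of the Lipschitz experts problem of Kleinberg, Slivkins and Upfal \cite{KSU}. In a metric space, a large covering number yields many disjoint balls in which to hide the optimum. This fails for the Pareto distance, because one model can nearly dominate many distant ones. Covers in asymmetric spaces were used for classification in \cite{GO}, and worst-case rates for targets that are mixtures of the sources are given in \cite{Man}.

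Our contributions are the following.
\begin{itemize}
\item We remove every regularity assumption from the limit theorem of \cite{WDSY}, both on the front and on the subset being covered (Theorem~\ref{thm:limit}). We derive this from a limit theorem valid in any codimension (Theorem~\ref{thm:param}).
\item We show that, for every front and every sample size, the covering bound is within a factor $O(\log\log K)$ of the minimax risk (Theorem~\ref{thm:lower}). For a fixed front of positive dimension and a linear modulus, we find the exact leading constant as $n\to\infty$ (Theorem~\ref{thm:sharp}).
\item We give an estimator with a new excess risk bound (Theorem~\ref{thm:merge}), and use it to prove that the factor $\log\log K$ is necessary (Theorem~\ref{thm:sep}).
\end{itemize}

\section{Problem Setting}

We use the framework of \cite{WDSY}. Let $\cF$ be a model class with known benchmark risks $\bR=(\cR_1,\dots,\cR_K):\cF\to[0,1]^K$, where $K\ge2$ and $X:=\bR(\cF)$ is nonempty and compact. We write $x\preceq y$ for the coordinatewise order, and $x\prec y$ if also $x\ne y$. The \emph{Pareto front} $\fR$ is the set of minimal points of $X$. By compactness, each $x\in X$ has some $r\in\fR$ with $r\preceq x$ \cite[Lemma 1]{WDSY}.

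The \emph{Pareto distance} is $d(x,y)=\max_k(x_k-y_k)$. It satisfies the triangle inequality and is at most the Euclidean distance $\|x-y\|$. For models we write $d(f,f')=d(\bR(f),\bR(f'))$.

\begin{definition}[Pareto cover, \cite{WDSY}]
A \emph{$t$-cover} of a bounded set $A\subset\RR^K$ is a finite set $S\subset A$ such that every $y\in A$ has some $x\in S$ with $d(x,y)\le t$. Its least size is $N(t,A)$, and $N(t):=N(t,\fR)$.
\end{definition}

A $t$-cover of $\fR$ also covers every point of $X$ in this sense.

The target task consists of a known loss $\ell:\cF\times\cZ\to[0,1]$ and an unknown distribution $Q$ on $\cZ$, with risk $\cR_Q(f)=\EE_{z\sim Q}\ell(f,z)$. From $n$ independent samples, a possibly randomized estimator returns $\fhat\in\cF$. Its excess risk is $\cE_Q(\fhat)=\cR_Q(\fhat)-\inf_\cF\cR_Q$. The \emph{upper modulus of monotonicity} is
\[
\om(t)=\sup\{\cR_Q(f)-\cR_Q(f'):d(f,f')\le t\},\qquad t\ge0 .
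\]
Throughout, $B(x,r)$ is a closed Euclidean ball and $\log$ is the natural logarithm.

\section{Pareto Covering Numbers of Arbitrary Fronts}

Call $Z\subset\RR^D$ \emph{periodic} if it is a finite union of translates of a full-rank lattice, and let $\dens Z$ be its number of points per unit volume. The covering density of a convex body $\Omega$ is
\[
\theta(\Omega)=\Vol(\Omega)\cdot\inf\{\dens Z: Z\text{ periodic},\ Z+\Omega=\RR^D\}\ge1 .
\]
It is affinely invariant, so all $(K-1)$-dimensional simplices share one value $\theta_K$.

\subsection{The Limiting Distribution}

A front need not be a manifold, or even closed. But it always lies in the boundary $\Gamma$ of $X+[0,\infty)^K$, which is a Lipschitz graph over $\one^\perp$. This is a standard fact, recalled in Appendix~\ref{app:main}. Hence $\Gamma$ has a unit normal $\n\succeq0$ almost everywhere with respect to the $(K-1)$-dimensional Hausdorff measure $\sH$, and we can define
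\[
\mu(A)=\int_A\beta(\n)\,d\sH,\qquad \beta(\n)=\theta_K\,(K-1)!\,\frac{\prod_k n_k}{(\one\cdot\n)^{K-1}},\qquad A\subset\Gamma .
\]
The function $\beta$ is the one found in \cite{WDSY}.

\begin{theorem}\label{thm:limit}
Let $\fR$ be any Pareto front, and let $A\subset\fR$ be any subset, with closure $\overline A$.
\begin{enumerate}
\item[(i)] $\lim_{t\to0}t^{K-1}N(t,A)=\mu(\overline A)$.
\item[(ii)] For the whole front, $\lim_{t\to0}t^{K-1}N(t)=\mu(\fR)\le\theta_K\,K!/K^K$.
\item[(iii)] If $S_t$ are $t$-covers of $A$ with $t^{K-1}|S_t|\to\mu(\overline A)$, then $t^{K-1}\sum_{x\in S_t}\delta_x$ converges weakly to the restriction of $\mu$ to $\overline A$.
\end{enumerate}
\end{theorem}

Theorem 1 of \cite{WDSY} is the case of (i) in which $\fR$ is a compact smooth hypersurface, $n_k>\eta>0$ everywhere, and $\sH(\partial A)=0$.

If the front has dimension below $K-1$, the limit is zero. The next result gives the limit at the appropriate scale. For a matrix $M\in\RR^{K\times D}$, define
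\[
\Omega_M=\{v\in\RR^D:Mv\succeq-\one\},\qquad
b(M)=\begin{cases}\theta(\Omega_M)/\Vol(\Omega_M)&\text{if $\Omega_M$ is bounded},\\0&\text{otherwise}.\end{cases}
\]

\begin{theorem}\label{thm:param}
Let $G:\RR^D\to\RR^K$ be Lipschitz and let $E\subset\RR^D$ be compact. Suppose that, for almost every $w\in E$ with $\Omega_{\nabla G(w)}$ bounded,
\begin{equation}\label{eq:nd}
\text{no }u\in E\setminus\{w\}\text{ satisfies }G(u)\preceq G(w).
\end{equation}
Then
\[
\lim_{t\to0}t^DN(t,G(E))=\int_Eb(\nabla G(w))\,dw .
\]
Moreover, suppose that $S_t\subset E$, that $G(S_t)$ is a $t$-cover of $G(E)$, and that $t^D|S_t|$ has this same limit. Then $t^D\sum_{u\in S_t}\delta_u$ converges weakly to the measure on $E$ with density $b(\nabla G)$.
\end{theorem}

In particular, the theorem applies whenever the Pareto optimal models form a compact set $E\subset\RR^D$ on which $\bR$ is Lipschitz and injective. One takes for $G$ any Lipschitz extension of $\bR$, and \eqref{eq:nd} holds at every point.

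\paragraph{Proof outline.}
Both theorems are proved in Appendix~\ref{app:limit}. As in \cite{WDSY}, we linearize and count with periodic coverings. Their reduction uses a global equivalence between Pareto and Euclidean distance, which is false in our setting. We use Rademacher's theorem instead, and linearize only on compact sets that carry most of the measure. These sets may have empty interior. Lebesgue's density theorem shows that the holes visible at scale $t$ can be covered cheaply. Where $\Omega_M$ is unbounded, it contains arbitrarily large boxes, so the cost per unit volume vanishes. Elsewhere, \eqref{eq:nd} prevents distant centers from contributing. Finally, \eqref{eq:nd} holds automatically on $\Gamma$.

\subsection{Discussion}

Theorem~\ref{thm:limit} shows that trade-offs with a zero normal coordinate contribute nothing to the leading term, even when they have positive area. For instance, if $K=2$ and $\fR$ is the graph of a strictly decreasing singular function, then $N(t)=o(1/t)$, although Euclidean covers need order $1/t$ points. In higher codimension, general polytopes take the place of simplices.

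\begin{example}
Let $\cF=P=\operatorname{conv}(a_1,\dots,a_K)\subset\RR^D$ have nonempty interior and diameter at most one, and let $\cR_k(w)=\|w-a_k\|^2$. If $u\ne w$ and $\bR(u)\preceq\bR(w)$, then all $a_k$ lie in a half-space that excludes $w$. This is impossible for $w\in P$, so every model is Pareto optimal and \eqref{eq:nd} holds. For interior $w$, the set $\Omega_{\nabla\bR(w)}$ is half of the polar body $(P-w)^\circ$. Therefore
\[
\lim_{t\to0}t^DN(t)=2^D\int_P\frac{\theta((P-w)^\circ)}{\Vol((P-w)^\circ)}\,dw .
\]
For $P=[0,1]$, the limit is $\int_0^12w(1-w)\,dw=1/3$ for every number of benchmarks.
\end{example}

\section{Transfer Learning on a Fixed Front}

We now fix $(\cF,\bR)$ and an increasing subadditive bijection $\omega$ of $[0,\infty)$, such as $\omega(t)=Lt^\alpha$ with $0<\alpha\le1$. The minimax risk and the covering bound are
\[
\fM_n=\sup_{(\cZ,\ell)}\ \inf_{\fhat}\ \sup_{Q:\,\om\le\omega}\EE\,\cE_Q(\fhat),
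\qquad
\rho_n=\min\Big\{1,\ \inf_{t>0}\Big(\omega(t)+\sqrt{\tfrac{\log N(t)}{n}}\Big)\Big\}.
\]
The outer supremum runs over losses that admit at least one such $Q$. Thus a lower bound may choose the loss, as in \cite[Theorem 3]{WDSY}, but it may no longer choose the models or the benchmarks.

\subsection{The Statistical Complexity of Every Front}

The \emph{Pareto ERM} $\fhat_t$ of \cite{WDSY} minimizes the empirical risk over the models of a minimal $t$-cover. In expectation, their Theorem 2 takes the form
\begin{equation}\label{eq:erm}
\EE\,\cE_Q(\fhat_t)\le\om(t)+\sqrt{\frac{\log N(t)}{2n}} .
\end{equation}
Indeed, the best model in the cover has excess risk at most $\om(t)$. Empirical minimization over $N$ models loses, in expectation, at most the expected maximum of $N$ centered sample means. By Hoeffding's lemma this is at most $\sqrt{\log(N)/(2n)}$.

\paragraph{A lower bound for each front.}
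Inequality \eqref{eq:erm} gives $\fM_n\le\rho_n$. The converse holds up to a doubly logarithmic factor.

\begin{theorem}\label{thm:lower}
For every $(\cF,\bR)$, every $\omega$ as above and every $n\ge1$,
\[
\frac{\rho_n}{2000\,(28+\lceil\log_2\log_2K\rceil)}\le\fM_n\le\rho_n .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}; we have not optimized the constants. We hide the optimum in one of many balls, and allow each model to lie in up to $m$ of them. This overlap multiplies the information per sample by at most a constant times $m$. We can make $m$ of order $K$, or of the order of the ratio between the (fractional) covering entropies at two adjacent scales. If the resulting lower bound fails at one scale, the normalized entropy must square at the next. This can happen only $O(\log\log K)$ times.

\paragraph{The exact constant.}
When the front is fixed and has a dimension, the factor disappears as $n\to\infty$.

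\begin{theorem}\label{thm:sharp}
Let $\omega(t)=Lt$ with $L>0$, and suppose that $\log N(t)/\log(1/t)\to D>0$ as $t\to0$. Then
\[
\fM_n=\Big(\frac12+o(1)\Big)\sqrt{\frac{D\log n}{n}},
\]
and the Pareto ERM with $t=n^{-1/2}$ attains this value.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. By Theorem~\ref{thm:limit}, the hypothesis holds with $D=K-1$ whenever $\mu(\fR)>0$. It also holds when $\fR=G(E)$ as in Theorem~\ref{thm:param} and the integral is positive. On each such front, the logarithm in \cite[Corollary 1]{WDSY} is necessary, and neither $L$ nor the value of the integral affects the leading term.

\subsection{An Estimator That Beats the Covering Bound}

A learner can also exploit overlap. If one model nearly dominates $m$ candidates at once, there is no need to decide between them.

\begin{definition}[Merged cover]
A \emph{merged $t$-cover} consists of nonempty finite sets $V_1,\dots,V_J$, integers $m_j\ge1$ and maps $\sigma_j:V_j^{m_j}\to\cF$ with the following property. For every $f\in\cF$ there are $j$ and $v\in V_j$ such that $d(\sigma_j(\mathbf v),f)\le t$ for every tuple $\mathbf v\in V_j^{m_j}$ that has $v$ as an entry.
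\end{definition}

An ordinary cover is the case $J=m_1=1$. Our estimator, \emph{Merged EW}, has two steps:
\begin{enumerate}
\item[(i)] On half of the sample, for each $j$, run exponential weights over $V_j$. Draw $m_j$ candidates from a random iterate, and merge them with $\sigma_j$.
\item[(ii)] On the other half, minimize the empirical risk over the $J$ resulting models.
\end{enumerate}
The update rule and the analysis are in Appendix~\ref{app:merge}.

\begin{theorem}\label{thm:merge}
Let $n\ge2$ and $n'=\lfloor n/2\rfloor$. For any merged $t$-cover, any loss and any $Q$, Merged EW satisfies
\[
\EE\,\cE_Q(\fhat)\le\om(t)+\max_{j}\bigg\{\sqrt{\frac{\log|V_j|}{m_j\,n'}}+\frac{\log|V_j|}{n'}\bigg\}+\sqrt{\frac{\log J}{2n'}} .
\]
\end{theorem}

Compared with \eqref{eq:erm}, the entropy under the square root is divided by $m_j$. A related benefit of consulting several experts appears in \cite{BGIKM}, where the learner receives the smallest of their realized losses. Here the merged model is comparable to its constituents only in expectation, and its noise is arbitrary.

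\begin{theorem}\label{thm:sep}
There are universal constants $C,K_0$ such that, for all $K\ge K_0$ and $n\ge K^2$, some finite class $\cF$ with $K$ benchmarks satisfies, for $\omega(t)=t$,
\[
\rho_n\ge\frac12\sqrt{\frac{\log K}{n}}\qquad\text{and}\qquad \fM_n\le\frac{C}{\log\log K}\sqrt{\frac{\log K}{n}} .
\]
\end{theorem}

In the construction, given in Appendix~\ref{app:sep}, a model is a set of skills. Each of the first $K-1$ benchmarks tests one skill, and the last charges a slowly growing price for model size. Together, Theorems~\ref{thm:lower} and~\ref{thm:sep} show that the worst-case ratio $\rho_n/\fM_n$ with $K$ benchmarks is $\Theta(\log\log K)$.

\section{Conclusion}

The limit formula for Pareto covering numbers requires no regularity, and the covering number determines the minimax risk of every front up to a sharp factor of order $\log\log K$. Two questions remain. We do not know whether merged covers, or some refinement of them, characterize $\fM_n$ up to universal constants. Also, our lower bounds use the worst loss and general monotone targets, so a particular loss or a mixture assumption may allow smaller risk on a given front.

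\appendix

\section{Proofs of Theorems~\ref{thm:limit} and~\ref{thm:param}}\label{app:limit}

We first linearize the Pareto distance, then treat coverings of compact sets by one convex body, and finally combine the two.

\subsection{Approximations of Lipschitz Fronts}

Write $\gamma_M(v)=\max_k(-Mv)_k$, so that $\Omega_M=\{\gamma_M\le1\}$. The function $\gamma_M$ is positively homogeneous, and $|\gamma_M(v)-\gamma_{M'}(v)|\le\|M-M'\|\|v\|$. The set $\Omega_M$ always contains a ball about the origin. It is bounded if and only if $\gamma_M(v)\ge c_M\|v\|$ for some $c_M>0$ and all $v$.

\begin{lemma}\label{lem:cont}
The function $b$ is continuous. For every $M$ and $\eps>0$, there are a convex body $\Pi\subset\Omega_M$ and a periodic set $Z$ with $Z+\Pi=\RR^D$ and $\dens Z\le b(M)+\eps$.
\end{lemma}

\begin{proof}
If $\Omega_M$ is bounded, take $\Pi=\Omega_M$ and use the definition of $\theta$. For $\|M'-M\|\le\delta c_M$ with $\delta<1$, we have $(1-\delta)\gamma_M\le\gamma_{M'}\le(1+\delta)\gamma_M$. Rescaling periodic coverings gives $(1-\delta)^Db(M)\le b(M')\le(1+\delta)^Db(M)$.

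If $\Omega_M$ is unbounded, it contains the sum of a ball and a ray, hence rectangular boxes $\Pi$ of arbitrarily large volume. Such a box tiles space along a lattice of density $1/\Vol(\Pi)$. For $M'$ close to $M$ we have $\gamma_{M'}\le2$ on $\Pi$. So $\Pi/2\subset\Omega_{M'}$ and $b(M')\le2^D/\Vol(\Pi)$. This proves continuity at $M$.
\end{proof}

Since $G$ is Lipschitz, it follows that $b(\nabla G)$ is bounded and measurable.

\begin{lemma}[Linearization]\label{lem:lin}
Let $E'$ be a bounded measurable set of differentiability points of $G$. Let $\eps>0$, and let $\eta:\nabla G(E')\to(0,\infty)$ be arbitrary. There are finitely many disjoint compact sets $F_j\subset E'$, matrices $M_j\in\nabla G(E')$ and a radius $r>0$ such that $\Vol(E'\setminus\bigcup_jF_j)\le\eps$ and, whenever $w\in F_j$ and $\|u-w\|\le r$,
\begin{equation}\label{eq:lin}
|b(\nabla G(w))-b(M_j)|\le\eps,\qquad
|d(G(u),G(w))-\gamma_{M_j}(w-u)|\le\eta(M_j)\|w-u\| .
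\end{equation}
\end{lemma}

\begin{proof}
For $M\in\nabla G(E')$, consider the open set $\{M':\|M'-M\|<\eta(M)/2,\ |b(M')-b(M)|<\eps\}$. Countably many of these, with centers $M_j$, cover $\nabla G(E')$. Partition $E'$ into measurable sets $E_j$ according to the first one that contains $\nabla G(w)$.

At each $w\in E_j$ we have $d(G(u),G(w))=\gamma_{\nabla G(w)}(w-u)+o(\|w-u\|)$. Thus \eqref{eq:lin} holds with some radius $1/i$ that depends on $w$. For fixed $i$ and $j$, the points satisfying the second inequality with radius $1/i$ form a closed set, and these sets increase with $i$. Keeping finitely many $j$ and one large $i$ therefore loses volume at most $\eps/2$. Passing to compact subsets loses at most another $\eps/2$.
\end{proof}

\subsection{Coverings of Compact Sets}

The next lemma plays the role of the stability property in \cite{ARVW}. Its bound does not depend on $R$ or $\delta$, which is what lets us handle degenerate balls.

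\begin{lemma}[Filling holes]\label{lem:holes}
Let $F\subset P\subset\RR^D$ be compact, and let $R,\delta,c>0$. Put
\[
U_t=\{w\in P:B(w,Rt)\not\subset F+B(0,\delta t)\}.
\]
There are finite sets $T_t\subset U_t$ with $U_t\subset T_t+B(0,ct)$ and
\[
\limsup_{t\to0}t^D|T_t|\le\frac{\Vol(P\setminus F)}{\Vol(B(0,c/2))}.
\]
\end{lemma}

\begin{proof}
Let $T_t$ be a maximal $ct$-separated subset of $U_t$. The open balls of radius $ct/2$ about its points are disjoint and lie in the open $(ct/2)$-neighborhood $W_t$ of $U_t$. If $x\in W_t$, then $x$ is within $ct$ of $P$, and $B(x,(R+c+\delta)t)$ contains a ball of radius $\delta t$ that misses $F$. Hence $x\notin W_t$ for all small $t$ if $x\notin P$, or if $x$ is a Lebesgue density point of $F$. The sets $W_t$, $t\le1$, are uniformly bounded. The reverse Fatou lemma gives $\limsup\Vol(W_t)\le\Vol(P\setminus F)$.
\end{proof}

The following bound is in \cite{WDSY} for Jordan measurable $F$, and in \cite{ARVW} for symmetric $\Omega$.

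\begin{lemma}\label{lem:compact}
Let $\Omega$ be a convex body with $0$ in its interior, let $F$ be compact, and suppose that $F\subset S_t+t\Omega$ for all small $t$. Then $\liminf_{t\to0}t^D|S_t|\ge\theta(\Omega)\Vol(F)/\Vol(\Omega)$.
\end{lemma}

\begin{proof}
Fix $c>0$ with $B(0,c)\subset\Omega$, and fix $\eps\in(0,1)$. Choose a finite union $P\supset F$ of closed cubes of one grid with $\Vol(P\setminus F)\le\eps$. Apply Lemma~\ref{lem:holes} with $R=1$ and $\delta=c\eps$. By convexity, $F+B(0,c\eps t)\subset S_t+(1+\eps)t\Omega$. So the translates of $(1+\eps)t\Omega$ by $S_t\cup T_t$ cover $P$.

Shrink each cube about its center by the factor $1-\eps$. For small $t$, each translate meets at most one shrunken cube. The translates meeting a shrunken cube $C$, repeated along the lattice with which $C$ tiles space, form a periodic covering. Their number is therefore at least $\theta(\Omega)\Vol(C)/\Vol((1+\eps)t\Omega)$. Summing over the cubes gives
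\[
\liminf_{t\to0}t^D|S_t|+\frac{\eps}{\Vol(B(0,c/2))}\ge\Big(\frac{1-\eps}{1+\eps}\Big)^D\,\frac{\theta(\Omega)\Vol(F)}{\Vol(\Omega)} .
\]
Let $\eps\to0$.
\end{proof}

\subsection{Main Proof of Theorem~\ref{thm:param}}

Let $L\ge1$ be a Lipschitz constant of $G$, and fix $\eps\in(0,1)$. By Rademacher's theorem, $G$ is differentiable almost everywhere.

\paragraph{Upper bound.}
For each matrix $M$, take $\Pi_M$ and $Z_M$ from Lemma~\ref{lem:cont}, and choose $R_M$ with $\Pi_M\subset B(0,R_M)$. Apply Lemma~\ref{lem:lin} to the differentiability points in $E$, with $\eta(M)=\eps/R_M$. Then apply Lemma~\ref{lem:holes} with
\[
F=\bigcup_jF_j,\qquad P=E,\qquad R=1+\max_jR_{M_j},\qquad\delta=\eps,\qquad c=1/L .
\]
(If $F$ is empty, take $R=1$.) For each $j$ and each $z\in tZ_{M_j}\cap(F_j+B(0,\eps t))$, choose $z'\in F_j$ within $\eps t$ of $z$. Let $S_t\subset E$ consist of these points $z'$ and of $T_t$.

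We claim that $G(S_t)$ is a $(1+(2L+1)\eps)t$-cover of $G(E)$ for small $t$. The points of $G(U_t)$ are covered at radius $t$ by $G(T_t)$. Let $w\in E\setminus U_t$. Since the $F_j$ are at positive distance from each other, $B(w,Rt)\subset F_j+B(0,\eps t)$ for a single $j$. Choose $w'\in F_j$ within $\eps t$ of $w$, and $z\in tZ_{M_j}$ with $w'-z\in t\Pi_{M_j}$. Then $z\in B(w,Rt)$, so $z'$ is defined. Once $Rt\le r$, inequality \eqref{eq:lin} gives
\[
d(G(z'),G(w))\le2L\eps t+d(G(z),G(w'))\le2L\eps t+t+\eps t ,
\]
as claimed.

Partition space into fundamental cells of the lattice of $tZ_{M_j}$. The cells that meet $F_j+B(0,\eps t)$ lie in an $O(t)$-neighborhood of $F_j$, whose volume tends to $\Vol(F_j)$ by compactness. Hence
\[
\limsup_{t\to0}t^D|S_t|\le\sum_j(b(M_j)+\eps)\Vol(F_j)+\frac{\eps}{\Vol(B(0,1/(2L)))}
\le\int_Eb(\nabla G)+C\eps ,
\]
where $C$ depends only on $D$, $L$ and $\Vol(E)$. Rescaling $t$ and letting $\eps\to0$ proves the upper bound.

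\paragraph{Lower bound.}
Now let $S_t\subset E$ be any sets such that $G(S_t)$ is a $t$-cover of $G(E)$. We show that, for every open $O\subset\RR^D$,
\begin{equation}\label{eq:open}
\liminf_{t\to0}t^D|S_t\cap O|\ge\int_{E\cap O}b(\nabla G) .
\end{equation}
Let $E'$ consist of the differentiability points $w\in E\cap O$ at which $\Omega_{\nabla G(w)}$ is bounded and \eqref{eq:nd} holds. The integrand vanishes almost everywhere on $(E\cap O)\setminus E'$. Apply Lemma~\ref{lem:lin} with $\eta(M)=\eps c_M$. Decrease $r$ so that the $r$-neighborhoods of the $F_j$ are disjoint and contained in $O$.

By \eqref{eq:nd}, the continuous function $d(G(u),G(w))$ is positive on the compact set
\[
\Big\{(u,w)\in E\times\bigcup_jF_j:\|u-w\|\ge r\Big\}.
\]
So it is at least some $t_0>0$ there. For $t<t_0$, any $u\in S_t$ that covers a point $w\in F_j$ is therefore within $r$ of $w$, and \eqref{eq:lin} yields $(1-\eps)\gamma_{M_j}(w-u)\le t$. Thus $F_j$ is covered by the translates of $\frac{t}{1-\eps}\Omega_{M_j}$ by the points of $S_t$ in its $r$-neighborhood. By Lemma~\ref{lem:compact},
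\[
\liminf_{t\to0}t^D|S_t\cap O|\ge(1-\eps)^D\sum_jb(M_j)\Vol(F_j).
\]
Since $b(\nabla G)$ is bounded, the right side tends to the integral in \eqref{eq:open} as $\eps\to0$.

Taking $O=\RR^D$ and minimal covers completes the proof of the limit. If the total masses $t^D|S_t|$ converge to $\int_Eb(\nabla G)$, then \eqref{eq:open} and the portmanteau theorem give weak convergence. \qed

\subsection{Main Proof of Theorem~\ref{thm:limit}}\label{app:main}

\paragraph{The Lipschitz graph.}
Let $\phi(x)=\min_{y\in X}d(y,x)$ for $x\in\RR^K$. This function is Lipschitz, is nonincreasing in each coordinate, and satisfies $\phi(x+s\one)=\phi(x)-s$. We have $X+[0,\infty)^K=\{\phi\le0\}$, and hence $\Gamma=\{\phi=0\}\supset\overline\fR$. The map $G(u)=u+\phi(u)\one$ is a Lipschitz bijection from $\one^\perp\cong\RR^{K-1}$ onto $\Gamma$. Its inverse is the orthogonal projection.

\paragraph{The density.}
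If $G$ is differentiable at $w$, then $\phi$ is differentiable along the line $w+\RR\one$, with a constant gradient $-p$. Here $p\succeq0$ and $\one\cdot p=1$, and the normal is $\n=p/\|p\|$. The derivative $M=\nabla G(w)$ maps $\one^\perp$ bijectively onto $p^\perp$, with Jacobian $\sqrt K/(\one\cdot\n)=\sqrt K\|p\|$. Moreover,
\[
M\Omega_M+\one=\{y\succeq0:p\cdot y=1\}.
\]
This set is unbounded if some $p_k=0$. Otherwise it is a simplex of area $\|p\|/((K-1)!\prod_kp_k)$, since the cone over it with apex $0$ has volume $1/(K!\prod_kp_k)$ and height $1/\|p\|$. In both cases,
\begin{equation}\label{eq:b}
b(M)=\theta_K(K-1)!\,\sqrt K\,\prod_kp_k=\beta(\n)\cdot\sqrt K\|p\| .
\end{equation}
By the area formula, $G$ pushes the measure $b(\nabla G(w))\,dw$ forward to $\mu$.

\paragraph{Condition \eqref{eq:nd}.}
Suppose that $G$ is differentiable at $w$ and that $x\prec G(w)$ for some $x\in\Gamma$. By monotonicity, $\phi$ vanishes on the segment between $x$ and $G(w)$. Hence $p\cdot(G(w)-x)=0$, which forces some $p_k=0$. So \eqref{eq:nd} holds wherever $\Omega_{\nabla G(w)}$ is bounded, for every choice of $E$.

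\paragraph{Conclusion.}
Apply Theorem~\ref{thm:param} to $E=G^{-1}(\overline A)$. Every $t$-cover of $A$ is a $t$-cover of $\overline A$, and moving centers slightly shows that $N((1+\eps)t,A)\le N(t,\overline A)$ for every $\eps>0$. This gives (i) and (iii).

A point of $\overline\fR\setminus\fR$ belongs to $X$, so it is dominated by a different point in $\fR\subset\Gamma$. By the previous paragraph, $\beta(\n)=0$ almost everywhere on this set. Thus $\mu(\overline\fR)=\mu(\fR)$. Finally, $\prod_kp_k\le K^{-K}$, and the projection of $[0,1]^K$ onto $\one^\perp$ has volume $\sqrt K$. Inserting both into \eqref{eq:b} gives (ii). \qed

\section{Deferred Proofs}

Put $\Delta(x,y)=\omega(\max\{d(x,y),0\})$. It satisfies the triangle inequality, and for $s\ge0$ the set $\{y:\Delta(x,y)\le s\}$ is the orthant $\{y:y\succeq x-\omega^{-1}(s)\one\}$. The condition $\om\le\omega$ is equivalent to
\begin{equation}\label{eq:lip}
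\cR_Q(f)-\cR_Q(f')\le\Delta(\bR(f),\bR(f'))\qquad\text{for all }f,f'\in\cF .
\end{equation}
We write $N_\Delta(s)=N(\omega^{-1}(s))$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsubsection{Preliminary lemmata}

Fix $\tau\in(0,1/2]$. Let $Y\subset\fR$ be a set of size $N_\Delta(\tau)$ such that every $x\in X$ has some $y\in Y$ with $\Delta(y,x)\le\tau$. For $s\ge0$, von Neumann's minimax theorem lets us define
\[
q(s)=\max_\pi\min_{y\in Y}\pi\{x:\Delta(x,y)\le s\}=\min_\nu\max_{x\in Y}\nu\{y:\Delta(x,y)\le s\},
\]
where $\pi$ and $\nu$ range over distributions on $Y$. Denote optimizers by $\pi_s$ and $\nu_s$. The function $q$ is nondecreasing and at least $1/|Y|$. Set $h(s)=\log(1/q(s))$.

The number $1/q(s)$ is the fractional domination number of a digraph. Sampling from fractional dominating sets is a known technique; see \cite{BLT,HLNT}. We need a version with no dependence on $|Y|$.

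\begin{lemma}[Rounding]\label{lem:round}
With $q=q(s)$, we have $N_\Delta(2s+\tau)\le1+q^{-1}\log(1/q)\le q^{-2}$. If $q>1/2$, then $N_\Delta(2s+\tau)=1$.
\end{lemma}

\begin{proof}
Take $T=1$ if $q>1/2$, and $T=1+\lfloor q^{-1}\log(1/q)\rfloor$ otherwise. Then $(1-q)^T<q$. Draw $T$ independent points from $\pi_s$, and let $U$ be the set of $y\in Y$ with $\Delta(x,y)>s$ for all drawn $x$. Since $\EE\,\pi_s(U)\le(1-q)^T$, some draw has $\pi_s(U)<q$. By the definition of $q$, each $y\in Y$ then has some $y'\in Y\setminus U$ with $\Delta(y',y)\le s$. So the drawn points cover $Y$ at $\Delta$-radius $2s$, and $X$ at $\Delta$-radius $2s+\tau$. The bound by $q^{-2}$ follows from $\log x\le x-1$.
\end{proof}

For real $m\ge1$, call a list $x_1,\dots,x_J\in Y$, with repetitions allowed, an \emph{$m$-fold packing} if every $y\in Y$ satisfies $\Delta(y,x_j)\le2\tau$ for at most $m$ indices $j$. By the choice of $Y$, every $x\in X$ then satisfies $\Delta(x,x_j)\le\tau$ for at most $m$ indices. Hence the tent functions
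\begin{equation}\label{eq:tent}
g_j(f)=\max\{0,\,1-\Delta(\bR(f),x_j)/\tau\}\in[0,1]
\end{equation}
have three properties. At most $m$ of them are nonzero at any $f$. Each attains the value $1$. And, by the triangle inequality, a risk of the form $\frac12-c\tau g_j$ with $c\in[0,1]$ satisfies \eqref{eq:lip}.

\begin{lemma}[Packings with overlap]\label{lem:pack}
Let $s\ge0$, and suppose that $q:=q(s+2\tau)\le1/2$. There is an $m$-fold packing of length $J$ with
\[
J/m\ge q^{-1/3}\qquad\text{and}\qquad m\le202\min\Big\{K,\frac{h(s)}{h(s+2\tau)}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $a=\sqrt q$. The Kullback--Leibler divergence from the Bernoulli law of mean $a$ to that of mean $q$ is
\[
a\log(1/a)-(1-a)\log(1+a)\ge a\big(\log(1/a)-(1-a)\big)\ge\tfrac17\,a\log(1/a),
\]
because $(1-a)/\log(1/a)$ is increasing and is below $6/7$ at $a=2^{-1/2}$. Chernoff's bound gives
\begin{equation}\label{eq:chern}
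\PP(\operatorname{Bin}(J,q)\ge aJ)\le q^{aJ/14}.
\end{equation}
We draw $x_1,\dots,x_J$ independently from $\nu=\nu_{s+2\tau}$, with one choice of $J$ for each term of the minimum.

\emph{The entropy ratio.} Let $\kappa=h(s)/h(s+2\tau)\ge1$, $J=\lceil15\kappa/a\rceil$ and $m=aJ\le16\kappa$. Call $y'\in Y$ \emph{heavy} if $\Delta(y',x_j)\le s+2\tau$ for at least $m$ indices. By \eqref{eq:chern}, each $y'$ is heavy with probability at most $q^{15\kappa/14}<q^\kappa=q(s)$. So for some draw the heavy points have $\pi_s$-mass below $q(s)$. Each $y\in Y$ then has a non-heavy $y'$ with $\Delta(y',y)\le s$. Since $\Delta(y,x_j)\le2\tau$ implies $\Delta(y',x_j)\le s+2\tau$, the draw is an $m$-fold packing. It has $J/m=q^{-1/2}$.

\emph{The dimension.} We use a compression argument in the style of \cite{LW}. Let $J=\lceil200K/a\rceil$ and $m=aJ+K\le202K$. Then $m/J\le1.005\,a\le q^{1/3}$. For $I\subset[J]$ with $1\le|I|\le K$, let $O_I$ be the upper orthant whose corner is the coordinatewise minimum of $(x_i)_{i\in I}$. Call $I$ \emph{bad} if $\nu(O_I)\le q$ and $x_j\in O_I$ for at least $aJ$ indices $j\notin I$.

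Conditioning on $(x_i)_{i\in I}$ and using \eqref{eq:chern}, each $I$ is bad with probability at most $q^{14K}$. There are at most $(eJ/K)^K\le(201e/a)^K$ sets $I$. Since $201e\,q^{13.5}<1$, some draw has no bad set.

Fix $y\in Y$. The orthant $O=\{x:\Delta(y,x)\le2\tau\}$ has $\nu(O)\le q$. If it contains any $x_j$, choose for each coordinate an index minimizing that coordinate among the $x_j\in O$, and let $I$ collect these indices. Then $O_I\subset O$, and $O_I$ contains all $x_j\in O$. As $I$ is not bad, there are at most $aJ+K=m$ such indices.
\end{proof}

The next lemma turns a packing into a hard learning problem. A sum of independent noise terms, one per tent, would have range of order $m$. We keep the loss bounded by using a product, in the manner of the classical Riesz products.

\begin{lemma}[Testing]\label{lem:test}
Suppose that an $m$-fold packing of length $J$ satisfies $J/m\ge2^{1/3}$ and $8nm\tau^2\le\log(J/m)$. Then $\fM_n\ge\tau/200$.
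\end{lemma}

\begin{proof}
Let $p=1/(2m)$, $\cZ=\{0,1\}^J$ and
\[
\ell(f,z)=\frac12\prod_{j=1}^J\big(1-g_j(f)(z_j-p)\big).
\]
Each factor lies in $[0,1+pg_j(f)]$, so $0\le\ell\le e^{pm}/2<1$. Under $Q_0$, let the coordinates be independent with mean $p$. Under $Q_j$, change the mean of the $j$th coordinate to $p+\tau\le1$. By independence, $\cR_{Q_j}=\frac12-\frac\tau2g_j$, which satisfies \eqref{eq:lip}. Bounding the divergence by the $\chi^2$-divergence gives
\[
\operatorname{KL}(Q_j\|Q_0)\le\frac{\tau^2}{p(1-p)}\le4m\tau^2 .
\]

We now apply Fano's method. Fix an estimator, draw $j$ uniformly from $[J]$, and let $P$ be the probability that $g_j(\fhat)>0$ when the sample comes from $Q_j$. If the sample comes from $Q_0$ instead, then $j$ is independent of $\fhat$, and this event has probability at most $m/J$. With $H$ the binary entropy, the data processing inequality gives
\[
P\log(J/m)-H(P)\le4nm\tau^2\le\tfrac12\log(J/m).
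\]
If $P\ge0.99$, then $H(P)<0.06$ while $(P-\frac12)\log(J/m)>0.11$, a contradiction. So $g_j(\fhat)=0$ with probability at least $0.01$, and on that event the excess risk is $\tau/2$.
\end{proof}

\subsubsection{Main proof}

The upper bound follows from \eqref{eq:erm} and $\ell\in[0,1]$. For the lower bound, assume $\rho:=\rho_n>0$ and set
\[
k=28+\lceil\log_2\log_2K\rceil,\qquad\tau=\frac{\rho}{10k},\qquad s_i=2(k-i)\tau,\qquad v_i=\frac{h(s_i)}{4848\,n\tau^2}\quad(0\le i\le k).
\]
Taking $t=\omega^{-1}(\rho/2)$ in the definition of $\rho$ gives $\log N_\Delta(\rho/2)\ge n\rho^2/4>0$. Since $2s_0+\tau\le\rho/2$, Lemma~\ref{lem:round} shows that $q(s_0)\le1/2$ and $h(s_0)\ge n\rho^2/8$. Therefore $q(s_i)\le1/2$ for all $i$, and $v_0\ge12.5\,k^2/4848\ge2$.

There is an $i<k$ with $v_i\ge\min\{K,v_{i+1}/v_i\}$. Otherwise $v_i<K$ and $v_{i+1}>v_i^2$ for all $i<k$, and then $K>v_{k-1}\ge2^{2^{k-1}}\ge K$.

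For this $i$, apply Lemma~\ref{lem:pack} with $s=s_{i+1}$, so that $s+2\tau=s_i$. We obtain a packing with $m\le202v_i$ and $\log(J/m)\ge h(s_i)/3\ge(\log2)/3$. Since $4848=24\cdot202$,
\[
8nm\tau^2\le8\cdot202\,n\tau^2v_i=h(s_i)/3\le\log(J/m).
\]
Lemma~\ref{lem:test} gives $\fM_n\ge\tau/200=\rho/(2000k)$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\paragraph{Upper bound.}
Take $t=n^{-1/2}$ in \eqref{eq:erm}, and use $\log N(t)=(D/2+o(1))\log n$.

\paragraph{Lower bound.}
Fix $\alpha\in(0,1)$, and use the notation of Appendix~\ref{app:lower} with $\tau=\frac\alpha2\sqrt{D\log(n)/n}$. Both $|Y|=N_\Delta(\tau)$ and $N_\Delta(5\tau)$ equal $n^{D/2+o(1)}$. With $q=q(2\tau)\ge1/|Y|$, Lemma~\ref{lem:round} gives $N_\Delta(5\tau)\le1+q^{-1}\log|Y|$. Hence $q\le n^{-D/2+o(1)}$.

Say that $x,x'\in Y$ \emph{conflict} if some $y\in Y$ has $\Delta(y,x)\le2\tau$ and $\Delta(y,x')\le2\tau$. Two independent draws from $\nu_{2\tau}$ conflict with probability at most $\kappa:=|Y|q^2\le n^{-D/2+o(1)}$. Among $J_0=\lceil1/\kappa\rceil$ draws, the expected number of conflicting pairs is at most $J_0/2$. Choose an outcome with at most this many, and delete one member of each conflicting pair. What remains is a $1$-fold packing of length $J\ge n^{D/2-o(1)}$.

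Let $\cZ=\{-1,1\}^J$ and $\ell(f,z)=\frac12-\frac12\sum_jg_j(f)z_j$, with $g_j$ from \eqref{eq:tent}. At most one term is nonzero, so $\ell\in[0,1]$. Let $Q_0$ be uniform, and let $Q_j$ have density $1+2\tau z_j$ with respect to $Q_0$. Then $\cR_{Q_j}=\frac12-\tau g_j$ satisfies \eqref{eq:lip}.

Let $\Lambda_j$ be the log-likelihood ratio of $Q_j^{\otimes n}$ to $Q_0^{\otimes n}$. Under $Q_j$, it has mean $(2+o(1))n\tau^2=(\alpha^2+o(1))\frac D2\log n$ and variance $O(\log n)$, both independent of $j$. Put $T=\alpha\frac D2\log n$. Chebyshev's inequality gives $\PP_j(\Lambda_j>T)=o(1)$. For any estimator, a change of measure yields
\[
\frac1J\sum_j\PP_j(g_j(\fhat)>0)\le\frac{e^T}{J}\sum_j\PP_0(g_j(\fhat)>0)+o(1)\le\frac{e^T}{J}+o(1)=o(1).
\]
The excess risk under $Q_j$ is $\tau$ when $g_j(\fhat)=0$. Thus $\fM_n\ge(1-o(1))\tau$. Let $\alpha\to1$. \qed

\subsection{Proof of Theorem~\ref{thm:merge}}\label{app:merge}

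\paragraph{The update.}
Fix one triple $(V,m,\sigma)=(V_j,m_j,\sigma_j)$. Let $\eta=\min\{1,2\sqrt{m\log|V|/n'}\}$, and let $p_1$ be uniform on $V$. For $i=1,\dots,n'$, let $\EE_i$ denote expectation over a tuple $\mathbf v\sim p_i^{\otimes m}$, with the data held fixed. Put $W_i=\ell(\sigma(\mathbf v),z_i)$ and define
\[
\xi_i(v)=\frac1m\sum_{a=1}^m\big(\EE_i[W_i\mid\mathbf v_a=v]-\EE_iW_i\big),\qquad p_{i+1}(v)\propto p_i(v)e^{-\eta\xi_i(v)} .
\]
Step (i) of the estimator draws $i$ uniformly from $[n']$, draws $\mathbf v\sim p_i^{\otimes m}$, and returns $\fhat_j=\sigma(\mathbf v)$. Step (ii) uses $n'$ further samples.

\paragraph{Variance reduction.}
We have $|\xi_i|\le1$ and $\sum_vp_i(v)\xi_i(v)=0$. The variables $\EE_i[W_i\mid\mathbf v_a]-\EE_iW_i$ are the projections of $W_i-\EE_iW_i$ onto mutually orthogonal subspaces; they form the first level of the Hoeffding decomposition. Jensen's and Bessel's inequalities give
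\[
\sum_vp_i(v)\xi_i(v)^2\le\frac1m\sum_{a=1}^m\operatorname{Var}_i\big(\EE_i[W_i\mid\mathbf v_a]\big)\le\frac{\operatorname{Var}_i(W_i)}{m}\le\frac1{4m}.
\]
We now follow the usual second-order analysis of exponential weights \cite{CMS}. Since $e^x\le1+x+x^2$ for $x\le1$, each normalizing constant is at most $e^{\eta^2/(4m)}$. So for every $v\in V$,
\[
0\ge\log p_{n'+1}(v)\ge-\log|V|-\eta\sum_{i=1}^{n'}\xi_i(v)-\frac{n'\eta^2}{4m}.
\]
By the choice of $\eta$, it follows that
\begin{equation}\label{eq:regret}
-\frac1{n'}\sum_{i=1}^{n'}\xi_i(v)\le\sqrt{\frac{\log|V|}{mn'}}+\frac{\log|V|}{n'} .
\end{equation}
If $|V|=1$, this is trivial because $\xi_i=0$.

\paragraph{The excess risk.}
Fix $f\in\cF$, and take $j$ and $v$ from the definition of a merged cover. Every tuple containing $v$ satisfies $\cR_Q(\sigma(\mathbf v))\le\cR_Q(f)+\om(t)$. Since $z_i$ is independent of $p_i$,
\[
\EE[\xi_i(v)\mid z_1,\dots,z_{i-1}]\le\cR_Q(f)+\om(t)-\EE_i\,\cR_Q(\sigma(\mathbf v)).
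\]
Averaging over $i$ shows that $\EE\,\cR_Q(\fhat_j)-\cR_Q(f)-\om(t)$ is at most the right side of \eqref{eq:regret}. Selecting among $\fhat_1,\dots,\fhat_J$ on independent samples adds at most $\sqrt{\log(J)/(2n')}$, as in \eqref{eq:erm}. Since $f$ was arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

\paragraph{Construction.}
Let $s_0=\lceil\log K\rceil$ and $s_{j+1}=s_j^3$. Let $k$ be the least index with $s_k\ge K-1$. Then $k=(1+o(1))\log\log K/\log3$, and we take $K_0$ large enough that $k\ge2$. Let $\cF$ consist of all subsets of $[K-1]$, and put $\lev(f)=\min\{j\ge0:|f|\le s_j\}\le k$. With $\eps=k^{-1}\sqrt{\log(K)/n}$, define
\[
\cR_i(f)=\one\{i\notin f\}\quad(i<K),\qquad\cR_K(f)=\eps\lev(f).
\]
All risks lie in $[0,1]$, since $k\eps<1$. For $0\le t<1$,
\begin{equation}\label{eq:sets}
d(f,f')\le t\iff f\supset f'\ \text{ and }\ \eps(\lev(f)-\lev(f'))\le t .
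\end{equation}

\paragraph{The covering bound is large.}
Let $t<(k-1)\eps$. Singletons have level zero. By \eqref{eq:sets}, the models of a $t$-cover must include, for each $i\in[K-1]$, a set that contains $i$ and has level at most $k-2$. Such a set has at most $s_{k-2}=s_{k-1}^{1/3}<(K-1)^{1/3}$ elements. Hence $N(t)\ge(K-1)^{2/3}$, and
\[
\rho_n\ge\min\bigg\{(k-1)\eps,\ \sqrt{\frac{2\log(K-1)}{3n}}\bigg\}\ge\frac12\sqrt{\frac{\log K}{n}} .
\]

\paragraph{The minimax risk is small.}
For $j=0,\dots,k$, let $V_j=\{f:|f|\le s_j\}$ and $m_j=s_j^2$, and let $\sigma_j$ take the union of its arguments. Suppose that $f$ has level $j$. The union of any tuple in $V_j^{m_j}$ with $f$ as an entry contains $f$ and has at most $s_{j+1}$ elements. By \eqref{eq:sets}, we have a merged $\eps$-cover.

We have $\log|V_j|\le s_j\log K\le m_j$, and also $\log|V_j|\le K\le\sqrt n$. Theorem~\ref{thm:merge} therefore gives
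\[
\fM_n\le\eps+\frac1{\sqrt{n'}}+\frac{\sqrt n}{n'}+\sqrt{\frac{\log(k+1)}{2n'}}\le\eps+C'\sqrt{\frac{\log(k+1)}{n}}
\]
for a universal constant $C'$. Since $k\sqrt{\log(k+1)}=o(\sqrt{\log K})$, the right side is at most $2\eps$ once $K_0$ is large enough. This is the claimed bound. \qed

\end{document}
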